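# Worst-Case Coverage of U-learning Intervals via Gaussian Localization: With Applications to the Jackknife for U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how badly the infinitesimal jackknife interval of a subsample ensemble can undercover once the usual nondegeneracy condition is relaxed. Suppose subsamples of size $r$ are drawn from $n$ observations, no observation dominates, and ensembling reduces the variance by a factor $o\{(n/r)^{m+1}\}$. The existing validity condition is the case $m=1$. For every $m$, we show that the worst limiting coverage equals an extremal probability for Gaussian polynomials of degree $m$. We then solve this extremal problem asymptotically. At any fixed critical value above one, the worst coverage is $\exp\{-(0.4477\ldots+o(1))m\}$. Guaranteeing 95% coverage takes a critical value of $\{(19.3\ldots+o(1))\sqrt m\}^m$. The same answers hold for Tukey's jackknife over U-statistics of order $m$. The main tool is a localization lemma that gives an asymptotically sharp Gaussian Remez inequality in every dimension.

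## 1. Introduction

An epigenetic clock flags a patient when the interval around the predicted age excludes the chronological age. The value of such a flag depends on the interval's coverage. Fei and Li [9] build these intervals by *U-learning*: they average a base learner over subsamples and studentize by the infinitesimal jackknife. The construction applies to any learner, and we ask how far its coverage guarantee can be extended.

Normal approximations for subsample ensembles were developed in [15, 19, 22], and a recent treatment of network ensembles is [13]. The standard route is to show that the Hájek projection dominates. For this purpose Fei and Li assume $\liminf\xi_{1,r}>0$, where $\xi_{1,r}$ is the covariance of two base predictions $\tilde f$ sharing one observation. Since $r\xi_{1,r}\le\operatorname{Var}\tilde f$, this cannot hold with bounded variance and $r\to\infty$. What their projection argument uses is the condition of [19],
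$$\operatorname{Var}(\tilde f)/(n\xi_{1,r})\to0. \tag{1}$$

Condition (1) is hard to check, and one might hope to do without it. The jackknife variance is biased upward with no such assumption [7]; see [12] for a recent version for degenerate arrays. An inequality between expectations, however, does not control coverage. Degenerate U-statistics converge to Gaussian polynomials [21], so the relevant object is a polynomial divided by the length of its gradient. Such ratios occur in singular Wald tests [6], where the polynomial is homogeneous rather than centered at its mean. The small-ball bounds of [5, 17] apply to them, but do not give the sharp dependence on the degree.

We obtain three results: i) an exact characterization of the worst limiting coverage at every level of degeneracy, which shows that (1) cannot be weakened to boundedness; ii) sharp asymptotics for this coverage, from fixed critical values up to those that restore the nominal level; iii) an asymptotically normal ensemble, dominated by its Hájek projection, whose interval has vanishing coverage.

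Section 2 sets up the problem and Section 3 states the results. Section 4 gives numerical examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. U-learning Intervals and Their Gaussian Counterparts

### 2.1 The ensemble interval

Let $Z_i=(y_i,\mathbf x_i)$, $i\le n$, be i.i.d., with regression function $f_0$. Fix a test point $\mathbf x_*$. A base prediction $\tilde f$ is a symmetric, square-integrable function of $r=r_n\le n/2$ observations, and may also use an independent random seed. The learner and the distribution may change with $n$.

Let $U$ be the average of $\tilde f$ over all subsamples and seeds, and put
$$\theta_n=\mathrm EU,\qquad s_n^2=\operatorname{Var}U>0,\qquad \nu_n=\operatorname{Var}(\tilde f)/s_n^2 .$$
The *variance reduction factor* $\nu_n$ is always at least $n/r$.

Draw $B$ independent subsamples, with inclusion indicators $J_{bi}$ and predictions $\tilde y_b$. The interval of [9] is $\mathcal I_n(z)=[\hat y-z\hat\sigma,\hat y+z\hat\sigma]$, where
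$$\hat y=\frac1B\sum_b\tilde y_b,\qquad 
\hat\sigma^2=\frac{n-1}{n}\Big(\frac n{n-r}\Big)^2\sum_{i=1}^n\Big\{\frac1B\sum_b(J_{bi}-\bar J_i)(\tilde y_b-\hat y)\Big\}^2 .$$
We study coverage of $\theta_n$, so that bias plays no part. The conclusions transfer to $f_0(\mathbf x_*)$ when the bias is $o(s_n)$.

### 2.2 The Gaussian problem

Write $\gamma$ for standard Gaussian measure in any dimension. Let $G\sim N(0,1)$, with density $\phi$, distribution function $\Phi$ and tail $\bar\Phi$. Probabilities and norms of polynomials refer to $\gamma$, and $|\cdot|$ denotes Euclidean norm or length.

Let $\mathcal P_m$ consist of the nonzero real polynomials of degree at most $m$, in any finite number of variables, with Gaussian mean zero. Define
$$c_m(z)=\inf_{F\in\mathcal P_m}\Pr\big(|F|\le z|\nabla F|\big).$$
Thus $c_1(z)=\Pr(|G|\le z)$ is the nominal coverage.

## 3. Theoretical Properties

### 3.1 Coverage of U-learning

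Let $\Delta_iU=U-\mathrm E(U\mid Z_j,\ j\ne i)$. For a fixed integer $m\ge1$, we use the following conditions.

- **(C1)** $\sum_i\mathrm E|\Delta_iU|^3=o(s_n^3)$.
- **(C2)** $\nu_n=o\{(n/r)^{m+1}\}$.
- **(C3)** $r\nu_n/B\to0$.

Condition (C1) is a Lyapunov condition. Without one, even a sample mean of rare indicators has vanishing coverage. Condition (C2) with $m=1$ is equivalent to (1), because $0\le s_n^2-r^2\xi_{1,r}/n\le(r/n)^2\operatorname{Var}\tilde f$. Condition (C3) makes the Monte Carlo error negligible. It reduces to the requirement $n/B\to0$ of [9] when $\nu_n\asymp n/r$.

**Theorem 3.1.** *Fix $m\ge1$ and $z>1$, and let $m\le r_n\le n/2$.*

*i) Under (C1)–(C3), $\ \liminf_n\Pr\{\theta_n\in\mathcal I_n(z)\}\ge c_m(z)$.*

*ii) For every $F\in\mathcal P_m$, there are a regression model and base learners with $\theta_n=f_0(\mathbf x_*)$, satisfying (C1) and $\nu_n=O\{(n/r)^m\}$, such that under (C3)*
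$$\Pr\{f_0(\mathbf x_*)\in\mathcal I_n(z)\}\to\Pr(|F|\le z|\nabla F|).$$

The worst coverage is therefore exactly $c_m(z)$, and it changes only when the allowed variance reduction reaches an integer power of $n/r$.

*Remark.* For a nonrandom kernel of fixed order $r=m$, (C2) is automatic because $\nu_n\le\binom nm$. For $B=\infty$, $\hat\sigma^2$ is Tukey's jackknife variance. Hence $c_m(z)$ is also the worst limiting jackknife coverage over all U-statistics of order $m$ satisfying (C1).

Theorem 3.2 of [9] asserts both normality and consistency of $\hat\sigma$. Even the strongest form of the first assertion does not imply the second.

**Corollary 1.** *Let $r_n\to\infty$, and let $m_n\to\infty$ arbitrarily slowly. There are unbiased base learners satisfying (C1) and $\nu_n\le(n/r)^{m_n}$ for large $n$, such that under (C3)*
$$s_n^2\sim r^2\xi_{1,r}/n,\qquad \frac{\hat y-f_0(\mathbf x_*)}{s_n}\xrightarrow{d}N(0,1),\qquad \frac{\hat\sigma}{s_n}\xrightarrow{p}0 .$$

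### 3.2 Size of the worst case

To evaluate $c_m(z)$, we must show that extra variables do not help. Our first lemma says that any event of probability $\bar\Phi(x)$ can be reached near time $x$ along a line whose central part samples typical Gaussian points.

**Lemma 3.2.** *Let $\mathcal D\subset\mathbb R^d$ be Borel with $\gamma(\mathcal D)\ge\bar\Phi(x)$, and let $L>0$. There are a random affine map $\ell:\mathbb R\to\mathbb R^d$ with $|\ell'|\le1$, and a random $b\in[x,x+L]$, such that $\ell(b)\in\mathcal D$ almost surely and*
$$\mathrm E\int_{-R}^R g(\ell(\tau))\phi(\tau)\,d\tau\le\Big(1+\frac{2R}L\Big)\int g\,d\gamma$$
*for every $R>0$ and every Borel $g\ge0$.*

**Lemma 3.3.** *Given $\epsilon,q_0>0$, there is a constant $C$ with the following property. Let $f$ be a polynomial of degree at most $k$ between Euclidean spaces. If $\Pr(|f|>1)\le\Pr(|G|>q)$ for some $q\ge q_0$, then*
$$\Pr\big[|f|>\{(2+\epsilon)x/q+C\}^k\big]\le\bar\Phi(x),\qquad x\ge0 .$$
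*Consequently, $\|f\|_p\le\{(2+\epsilon)\|G\|_{kp}/q+C\}^k$ for $p\ge1$.*

*Remark.* The Chebyshev polynomials $T_k(G/q)$ show that the constant 2 is optimal. Combined with the median form of the Carbery–Wright inequality, Lemma 3.3 gives
$$\Pr(|f|\le t\|f\|_2)\le C\sqrt k\,t^{1/k},$$
whereas the bound of [5] for general log-concave measures has the factor $k$. Reducing such problems to the Remez inequality on a line is the method of [5, 17]. Our construction of the line uses the Brownian drift method of [3, 11], and the Gaussian quantile process of a set studied by Eldan [8].

Define $R_m(z)\in[0,\infty]$ by $c_m(z)=\Pr\{|G|>R_m(z)\}$, and set
$$\kappa(\zeta)=\max_{u\ge0}\frac{u-\zeta}{\cosh^2u}.$$

**Theorem 3.4.** *i) For every fixed $a>0$, as $m\to\infty$,*
$$R_m(z)^2=(2+o(1))\,m\,\kappa\Big(\frac{\log z}m\Big)\qquad\text{uniformly over }1<z\le(a\sqrt m)^m .$$

*ii) For all $m\ge2$ and $z>1$, up to absolute constant factors,*
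$$1-c_m(z)\asymp\min\{1,\ \sqrt m\,z^{-1/(m-1)}\}.$$

By part ii), a finite critical value always restores coverage, but the worst error probability decays only polynomially in it. Part i), with $\kappa(\zeta)\sim2e^{-2\zeta-1}$ as $\zeta\to\infty$, gives the following constants.

**Corollary 2.** *For fixed $z>1$,*
$$c_m(z)=\exp\{-(\kappa(0)+o(1))m\},\qquad\kappa(0)=0.4477\ldots$$
*For fixed $\alpha\in(0,1)$, define $q_\alpha$ by $\Pr(|G|\le q_\alpha)=\alpha$. Then*
$$\inf\{z>1:c_m(z)\ge1-\alpha\}=\Big\{\frac{2+o(1)}{q_\alpha}\sqrt{\frac me}\Big\}^m .$$

## 4. Numerical Examples

Both examples are direct calculations of limiting coverage.

**Example 1 (The boundary of the existing theory).** Take $F(t)=t^2+2t-1$. The corresponding learner in Theorem 3.1 keeps the ratio in (1) bounded. Coverage fails whenever $|G+1|<\sqrt{z^2+2}-z$. At $z=1.96$ this event has probability $0.221$, so the nominal 95% interval covers less than 78% of the time.

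**Example 2 (A subsample size favored in [9]).** Consider learners satisfying (C1), with bounded variance and $s_n\gtrsim n^{-1/2}$. Let $r\asymp n^\beta$ with $0<\beta<1$. Their worst coverage is exactly $c_m(z)$ with $m=\lfloor1/(1-\beta)\rfloor$. Indeed, $\nu_n=O(n)$ implies (C2), and the learners of Theorem 3.1(ii) belong to this class after multiplication by $n^{-1/2}$.

For $\beta=0.9$ we have $m=10$. Take $F=P-\mathrm EP(G)$, where $P(0)=0$ and
$$P'(t)=2T_9(t/2)=t^9-9t^7+27t^5-30t^3+9t .$$
Then $\mathrm EP(G)=25.875$, while $|P|\le4$ and $|P'|\le2$ on $[-2,2]$. Coverage is therefore at most $\Pr(|G|>2)<4.6\%$. This remains true if the critical value is raised from 1.96 to 10.

## 5. Conclusions

Condition (1) is the limit of nominal validity for guarantees based on the variance reduction factor. Beyond it the jackknife interval retains the guarantee $c_m(z)$, and Chebyshev polynomials of a single Gaussian variable are asymptotically least favorable.

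Our extremal learners are purpose-built, and we do not claim that the Lasso or a trained network attains these bounds. They are unbiased at the distribution considered and can be rescaled to have arbitrarily small risk there, so a risk bound at that distribution cannot exclude them. We have not evaluated $c_m(z)$ in closed form for any fixed $m\ge2$.

## Appendix

We use the following known results. The letters $c,C$ denote positive constants that may change between occurrences.

**(F1)** [2] Let $p$ be a polynomial of degree at most $k$, $I$ an interval, and $E\subset I$ measurable with $|E|>0$. Then
$$\sup_I|p|\le(4|I|/|E|)^k\sup_E|p|\quad\text{(Remez)},\qquad \sup_I|p'|\le(2k^2/|I|)\sup_I|p|\quad\text{(Markov)}.$$
Also $|p(\cosh u)|\le e^{ku}\sup_{[-1,1]}|p|$ for $u\ge0$. By duality, these hold for polynomials with values in a real normed space.

**(F2)** [18, 20] Under $\gamma$, $\operatorname{Var}F\le\mathrm E|\nabla F|^2$ and $\mathrm E|F-\mathrm EF|\le\sqrt{\pi/2}\,\mathrm E|\nabla F|$. Euclidean-valued polynomials of degree $k$ in independent Gaussians or signs satisfy $\|f\|_4\le C_k\|f\|_2$.

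**(F3)** [5] For such Gaussian polynomials, $\Pr(|f|\le t\|f\|_2)\le Ckt^{1/k}$ and $\Pr(|f|\le t\operatorname{med}|f|)\le Ct^{1/k}$, provided $f\neq0$.

**(F4)** [4] On any product probability space, the projection onto Hoeffding components of order at most $m$ has $L^3$ norm at most $C_m$.

**(F5)** [14] Suppose $g_1,g_2$ are lower semicontinuous and $\gamma$-integrable, with positive integrals. Then there are an affine map $\ell$ and a compactly supported log-concave density on $\mathbb R$ under which both $g_j\circ\ell$ have positive integrals.

### Proofs of Theorem 3.1 and Corollary 1

**Step 1. Reduction to the jackknife.** Given the data, $\tilde y_b$ has mean $U$ and a variance $v$ with $\mathrm Ev\le\operatorname{Var}\tilde f$. Its covariance with $J_{bi}$ is $(1-r/n)(U-U_{-i})$, where $U_{-i}$ is the complete ensemble computed without observation $i$.

The centered inclusion vector has squared norm at most $r$. Hence the vector of sample covariances has conditional mean squared error at most $4rv/B$. By (C3),
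$$\hat y=U+o_p(s_n),\qquad \hat\sigma=\Big\{\frac{n-1}n\sum_i(U-U_{-i})^2\Big\}^{1/2}+o_p(s_n).$$

**Step 2. Truncation.** Let $U-\theta_n=\sum_{k=1}^rU_k$ be the Hoeffding decomposition [10]. Then $\operatorname{Var}U_k\le(r/n)^kw_k$, where $w_k\ge0$ and $\sum w_k\le\operatorname{Var}\tilde f$. Counting subsets gives
$$U_k-U_{k,-i}=\Delta_iU_k+\frac k{n-k}(\Delta_iU_k-U_k),\qquad \sum_i\mathrm E(U_k-U_{k,-i})^2=\frac{nk}{n-k}\operatorname{Var}U_k .$$
Different orders are orthogonal. Since $r\le n/2$, orders above $m$ contribute at most
$$2(m+1)(r/n)^{m+1}\operatorname{Var}\tilde f=o(s_n^2)$$
to both $\operatorname{Var}U$ and the expected jackknife variance. For $k\le m$, the terms with coefficient $k/(n-k)$ have expected sum of squares $O(s_n^2/n)$.

Put $X=s_n^{-1}\sum_{k\le m}U_k$. Then $\operatorname{Var}X\to1$, $\sum_i\mathrm E(\Delta_iX)^2\le m$, and
$$(\hat y-\theta_n)/s_n=X+o_p(1),\qquad \hat\sigma/s_n=\Big\{\sum_i(\Delta_iX)^2\Big\}^{1/2}+o_p(1). \tag{2}$$
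Hoeffding projections commute with $\Delta_i$, so (C1) and (F4) give $\sum_i\|\Delta_iX\|_3^3\to0$.

**Step 3. Gaussian replacement.** We apply the replacement argument of [16] to the vector $\mathbf Y=(X,\Delta_1X,\ldots,\Delta_nX)$.

First, every $Y$ of Hoeffding order at most $m$ satisfies
$$\Big\|\Big\{\sum_i(\Delta_iY)^2\Big\}^{1/2}\Big\|_3\le4m^2\|Y\|_3. \tag{3}$$
To see this, fix a set $S$ of indices. The function $\prod_{i\in S}\{1-(1-t)\Delta_i\}Y$ is a polynomial in $t$ of degree at most $m$. For $t\in[0,1]$ its $L^3$ norm is at most $\|Y\|_3$, because each factor is an average of contractions. Markov's inequality (F1) at $t=1$ gives $\|\sum_{i\in S}\Delta_iY\|_3\le2m^2\|Y\|_3$. Thus every signed sum $\sum_i\pm\Delta_iY$ has norm at most $4m^2\|Y\|_3$. Averaging over random signs and using Jensen's inequality proves (3). Taking $Y=\Delta_jX$ yields
$$\sum_j\mathrm E|\Delta_j\mathbf Y|^3\to0. \tag{4}$$

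We may assume that $Z_i$ takes finitely many values. Indeed, conditioning every coordinate on a sufficiently fine finite partition changes $\mathbf Y$ by $o(1)$ in $L^2$ and does not increase the sum in (4).

Let $\mathbf e(Z_i)$ list an orthonormal basis of the centered functions of $Z_i$. Then $X=F_n(\mathbf e(Z_1),\ldots,\mathbf e(Z_n))$, where $F_n\in\mathcal P_m$ is affine in each block. Replace the blocks, one at a time, by independent standard Gaussian vectors.

The vector $\Delta_j\mathbf Y$ is linear in block $j$, and $\mathbf Y-\Delta_j\mathbf Y$ does not involve that block. For a test function with bounded derivatives of orders one to three, the first two Taylor terms therefore have matching expectations. The error at step $j$ is bounded by a constant times the third moments of $\Delta_j\mathbf Y$ under the two mixed inputs.

Each such moment is at most $C_m$ times its original value. Condition on the unreplaced blocks, apply (F2) to the Gaussian blocks, observe that the conditional second moment is unchanged by replacement, and use Jensen's inequality. By (4), the total error tends to zero.

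Apply this to smooth functions of $(\epsilon^2+y_0^2)^{1/2}-z(\epsilon^2+\sum_{i\ge1}y_i^2)^{1/2}$, whose derivative bounds do not depend on $n$, and let $\epsilon\downarrow0$. The law of $|X|-z\{\sum_i(\Delta_iX)^2\}^{1/2}$ is then within Lévy distance $o(1)$ of its Gaussian version.

**Step 4. Identification of the gradient.** With Gaussian inputs, put $V_i=(\Delta_iF_n)^2-|\nabla_iF_n|^2$, where $\nabla_i$ differentiates block $i$. This variable has mean zero given the other blocks. Its Hoeffding components therefore all contain $i$, and they have order at most $2m$. By Cauchy–Schwarz within each component, (F2) and symmetry,
$$\Big\|\sum_iV_i\Big\|_2^2\le2m\sum_i\|V_i\|_2^2\le C_m/n .$$
Together with (2) and Step 3, this gives, for each $\delta>0$,
$$\Pr\{\theta_n\in\mathcal I_n(z)\}\ge\Pr(|F_n|-z|\nabla F_n|\le-\delta)-o(1).$$

The polynomial $Q_n=z^2|\nabla F_n|^2-F_n^2$ has mean at least $(z^2-1)\operatorname{Var}F_n$. Hence (F3) gives
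$$\Pr(-\delta<|F_n|-z|\nabla F_n|\le0)\le\Pr(|Q_n|\le\sqrt\delta)+\Pr(|F_n|+z|\nabla F_n|>\delta^{-1/2})\le C_{m,z}\,\delta^{1/(4m)}$$
for $\delta<1$ and large $n$. Letting $\delta\downarrow0$ proves part i).

**Step 5. Attainment.** Write $F=\sum_{k=1}^m\langle A_k,H_k\rangle$, where $H_k$ is the $k$th Hermite tensor on $\mathbb R^d$ and $A_k$ is a symmetric tensor. Let $\mathbf x_i$ be uniform on $\{-1,1\}^d$ and let $f_0=0$. With $(n)_k$ the falling factorial, define
$$\tilde f=\sum_{k=1}^m\frac{(n)_k}{(r)_k}\,n^{-k/2}\sum_{\substack{i_1,\ldots,i_k\le r\\ \text{distinct}}}A_k[\mathbf x_{i_1},\ldots,\mathbf x_{i_k}].$$
This learner has mean zero and variance $O\{(n/r)^m\}$. Its ensemble is $U=\sum_k\langle A_k,S_k\rangle$, where
$$S_k=n^{-k/2}\sum_{\substack{i_1,\ldots,i_k\le n\\ \text{distinct}}}\mathbf x_{i_1}\otimes\cdots\otimes\mathbf x_{i_k},\qquad S_0=1.$$

The tensors $S_k$ converge jointly in law to the Hermite tensors of one Gaussian vector [21]. With $\mathbf g_n=\sum_kkA_k[\,\cdot\,,S_{k-1}]$, it follows that $(U,\mathbf g_n)\xrightarrow{d}(F,\nabla F)$. Also $s_n^2\to\mathrm EF^2$.

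The terms of $\mathbf g_n$ involving a given observation have $L^2$ norm $O(n^{-1/2})$. Hence $\|\Delta_iU-n^{-1/2}\langle\mathbf x_i,\mathbf g_n\rangle\|_2=O(1/n)$. The law of large numbers gives $\sum_i(\Delta_iU)^2=|\mathbf g_n|^2+o_p(1)$, and (F2) gives (C1). By (2), $(\hat y,\hat\sigma)\xrightarrow{d}(F,|\nabla F|)$. The polynomial $z^2|\nabla F|^2-F^2$ has positive mean, so its zero set is null. This proves part ii). ∎

**Proof of Corollary 1.** Let $w_j(t)$ equal $j$ when the fractional part of $jt$ is below $1/j$, and zero otherwise. Then $w_j(G)\to0$ in probability, while $|\int_0^tw_j-t|\le1/j$. Choose centered polynomials $F_j$ with $\|F_j'-w_j\|_2\le1/j$. By the Poincaré inequality, $F_j(G)\to G$ in $L^2$, while $F_j'(G)\to0$ in probability.

For fixed $j$, the learner of Step 5 has $s_n^2\to\mathrm EF_j^2$ and $r^2\xi_{1,r}/n=\{\mathrm E\,GF_j(G)\}^2$. It also satisfies $\nu_n\le(n/r)^{m_n}$ eventually, since $n/r\ge2$. Let $j=j_n\to\infty$ slowly enough for the complete ensembles, and apply Step 1. ∎

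### Proofs of Lemmas 3.2 and 3.3

**Proof of Lemma 3.2.** Passing to a subset, assume $\gamma(\mathcal D)=\bar\Phi(x)$. Let $W$ be Brownian motion in $\mathbb R^d$. For $t<1$, put
$$\eta_t=\Phi^{-1}\{\Pr(W_1\in\mathcal D\mid W_t)\}.$$
Then $\eta_0=-x$. By martingale convergence, $\eta_t\to+\infty$ on $\{W_1\in\mathcal D\}$ and $\eta_t\to-\infty$ on its complement, almost surely.

Since $\Phi(\eta_t)$ is a martingale, Itô's formula gives $d\eta_t=v_t\cdot dW_t+\frac12\eta_t|v_t|^2dt$ for a continuous adapted process $v$ on $[0,1)$. Put $A_t=\int_0^t|v_s|^2ds$ and $h_t=e^{-A_t/2}v_t$. Then
$$\int_0^th_s\cdot dW_s=x+e^{-A_t/2}\eta_t,\qquad\int_0^t|h_s|^2ds=1-e^{-A_t}.$$
The stochastic integral is bounded in $L^2$, so it has a finite limit $b$ as $t\uparrow1$. Since $|\eta_t|\to\infty$, necessarily $A_t\to\infty$. Thus $\int_0^1|h_s|^2ds=1$, and $b\sim N(0,1)$. The first identity also shows that $b>x$ implies $W_1\in\mathcal D$.

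Let $V=\int_0^1h_sds$, so that $|V|\le1$, and define $\ell(\tau)=W_1+(\tau-b)V$. By Girsanov's theorem, for every real $\sigma$,
$$\mathrm E\{g(W_1-\sigma V)e^{\sigma b-\sigma^2/2}\}=\int g\,d\gamma. \tag{5}$$

Now pass to the probability measure with density $\mathbf 1\{x<b\le x+L\}/\{L\phi(b)\}$. Under it, $\ell(b)=W_1\in\mathcal D$. In the integral to be bounded, substitute $\tau=b-\sigma$. Then $\sigma\in[x-R,x+L+R]$ and $\phi(\tau)/\phi(b)=e^{\sigma b-\sigma^2/2}$. By Tonelli's theorem and (5), the expectation is at most $L^{-1}(L+2R)\int g\,d\gamma$. ∎

**Proof of Lemma 3.3.** Put $q'=2q/(2+\epsilon)$. The function $e^{t^2/2}\bar\Phi(t)$ is decreasing, so there is $K=K(\epsilon,q_0)\ge1$ such that, for all $q\ge q_0$,
$$(1+2/K)\Pr(|G|>q)+\Pr(|G|>Kq)\le\Pr(|G|>q').$$

Suppose $\gamma(|f|>t)\ge\bar\Phi(x)$. Apply Lemma 3.2 to $\mathcal D=\{|f|>t\}$, with $L=K^2q$, $R=Kq$ and $g=\mathbf 1\{|f|>1\}$. For some realization of the line, the set
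$$E=\{\tau\in[-R,R]:|f(\ell(\tau))|\le1\}$$
has Gaussian measure at least $\Pr(|G|\le q')$. Its length is therefore at least $2q'$. The Remez inequality on $[-R,x+L]$ gives
$$t<|f(\ell(b))|\le\{(2+\epsilon)(x/q+K+K^2)\}^k .$$
This proves the tail bound. Integrating quantiles and applying Minkowski's inequality gives the moment bound. ∎

### Proof of Theorem 3.4

We first show that a bound on a logarithmic derivative cannot fail badly on only a very short set.

**Lemma A.1.** *Let $p$ be a real polynomial of degree at most $m$, and let $q>0$. Suppose $|p'|<|p|$ on $[-q-1,q+1]$, outside a set of length less than $2^{-22}m^{-9}$. Then on $[-q,q]$ the polynomial $p$ has no zero and $|p'/p|\le2$.*

**Proof.** Put $\delta=(32m^2)^{-2}$, so that the exceptional length is less than $\delta^2/(4m)$. Suppose a complex zero $w$ lies within $\delta/2$ of $I=[-q-\frac12,q+\frac12]$. Let $t_0=\operatorname{Re}w$ and $Q(t)=|p(t)/(t-w)|^2$, a real polynomial of degree at most $2m$.

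Rescale so that $Q$ has maximum 1 on $J=[t_0-\frac18,t_0+\frac18]$, attained at $t_1$. By reflection we may assume $t_1\ge t_0$, so $Q'(t_1)\ge0$. Markov's inequality gives $|Q'|\le32m^2$ and $|Q''|\le1/\delta$ on $J$. Hence $Q\ge\frac12$ and $Q'\ge-1$ on
$$[t_1-\delta,t_1+\delta]\cap[t_0+\delta/2,\ t_0+\tfrac18].$$
This interval has length at least $\delta/2$, and on it
$$\frac{p'}p=\operatorname{Re}\frac1{t-w}+\frac{Q'}{2Q}\ge\frac1{2(t-t_0)}-1\ge3 ,$$
which contradicts the hypothesis.

All zeros are therefore farther than $\delta/2$ from $I$, so $|(p'/p)'|\le4m/\delta^2$ on $I$. Every point of $[-q,q]$ is within $\delta^2/(4m)$ of a nonexceptional point, and the claim follows. ∎

For part i), consider any sequence $z=z_m$ in the stated range, and put
$$\zeta=m^{-1}\log z,\qquad\rho=\{2m\kappa(\zeta)\}^{1/2}.$$
Taking $u=\zeta+\frac12$ in the definition of $\kappa$ shows that $\rho^2\ge1/(ea^2)$. Fix $\epsilon\in(0,1)$. We prove that $(1-\epsilon)\rho\le R_m(z)\le(1+2\epsilon)\rho$ for large $m$.

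**Step 1. The least favorable polynomials.** The maximizer $u$ defining $\kappa(\zeta)$ satisfies $2(u-\zeta)\tanh u=1$, so $\frac12\le u-\zeta\le1$. Let $R=(1-\epsilon)\rho$ and $y=R\cosh u$. Then
$$y^2/2=(1-\epsilon)^2m(u-\zeta)\le m,\qquad mu-y^2/2\ge m\zeta+\epsilon m/2 .$$
Let $k$ be the largest even integer not exceeding $m$. Since $T_k\ge-1$ and $e^u\le ea\sqrt m$,
$$\mu:=\mathrm ET_k(G/R)\ge\tfrac12e^{(m-1)u}\bar\Phi(y)-1\ge cm^{-1}ze^{\epsilon m/2}-1 .$$
Take $F(t)=T_k(t/R)-\mu$. On $[-R,R]$ and for large $m$, we have $|F|\ge\mu-1>zm^2/R\ge z|F'|$. Thus $R_m(z)\ge(1-\epsilon)\rho$.

For the opposite inequality, suppose that along a subsequence there are $F\in\mathcal P_m$ such that $\mathcal C=\{|F|\le z|\nabla F|\}$ satisfies
$$\gamma(\mathcal C)\le\Pr\{|G|>(1+2\epsilon)\rho\}. \tag{6}$$
Put $q=(1+\epsilon)\rho$. Along a further subsequence, either $\zeta\to\infty$ or $\zeta$ is bounded.

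**Step 2. The case $\zeta\to\infty$.** Here $\rho\sim2\sqrt{m/e}\,z^{-1/m}=o(\sqrt m)$. Since $\rho$ is also bounded below,
$$\delta:=\Pr\{q<|G|\le(1+2\epsilon)\rho\}=e^{-o(m)}.$$
Normalize $\mathrm E|F|=1$, so that $\Pr(|F|>1/\delta)\le\delta$. By (6), $\Pr\{|\nabla F|>1/(\delta z)\}\le\Pr(|G|>q)$. Lemma 3.3 and $\|G\|_m\sim\sqrt{m/e}$ give
$$\mathrm E|\nabla F|\le\frac1{\delta z}\Big\{\frac{(2+\epsilon)\|G\|_m}q+C\Big\}^m=\Big\{\frac{2+\epsilon}{2+2\epsilon}+o(1)\Big\}^m\to0 .$$
This contradicts (F2).

**Step 3. The case of bounded $\zeta$.** Now $q\asymp\sqrt m$. The law of $F$ has no atoms. After changing its sign and scale, we may assume that $A=\{0<F\le1\}$ has measure $\frac14$ and that $\gamma(F>1)\ge\frac14$. Thus $\mathrm EF_+\ge\frac14$. We will show that $\mathrm EF_-\to0$, contradicting $\mathrm EF=0$.

Let $H=4qe^{4q}$, and define the nondecreasing function
$$\Psi(y)=H\exp\Big\{\frac{y^2}{2(1+\epsilon)^2}\Big\}\mathbf 1\{y>q\}.$$
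We claim that, for all large $m$,
$$\gamma\{F<-\Psi(x+60)\}<\bar\Phi(x)\qquad\text{for every }x\ge0. \tag{7}$$

Suppose (7) fails at some $x$, and apply Lemma 3.2 to this set with $L=60$. Taking $R=2$ and $g=\mathbf 1_{A^c}$ bounds the expected integral by $0.8$. Since $\int_{-2}^2\phi>0.95$, with probability at least $0.15$ there is $\tau_0\in[-2,2]$ with $\ell(\tau_0)\in A$.

Taking instead $R=q+1$ and $g=\mathbf 1_{\mathcal C}$, and using (6), we get
$$\mathrm E\big|\{|\tau|\le q+1:\ell(\tau)\in\mathcal C\}\big|\le\frac{\{1+(q+1)/30\}\gamma(\mathcal C)}{\phi(q+1)}\le e^{-cm}.$$
Neither bound depends on $x$. We can therefore fix a line for which $\tau_0$ exists and this exceptional length is at most $m^{-10}$.

Put $p=F\circ\ell$. Since $|\ell'|\le1$, we have $|p'|<|p|/z$ off the exceptional set. Lemma A.1 and $0<p(\tau_0)\le1$ give $0<p\le e^{4q}$ on $[-q,q]$.

It follows that $|p'|\le e^{4q}/z$ on $[-q,q]$ off the exceptional set. Markov's inequality, applied to $p'$, extends this to $|p'|\le2e^{4q}/z$ on the whole interval. Hence $|p-p(\tau_0)|\le H/z$ there.

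If $b\le q$, then $p(b)>0$. Otherwise write $b=q\cosh u$. By (F1) and the definition of $\kappa$,
$$p(b)\ge-He^{m(u-\zeta)}\ge-H\exp\{m\kappa(\zeta)\cosh^2u\}=-\Psi(b).$$
Both cases contradict $p(b)<-\Psi(x+60)$. This proves (7).

Integrating the quantile bound (7), and using $H=e^{O(\sqrt m)}$,
$$\mathrm EF_-\le H\int_q^\infty\exp\Big\{\frac{y^2}{2(1+\epsilon)^2}\Big\}\phi(y-60)\,dy\le e^{-cm}.$$
This completes part i).

**Step 4. Proof of part ii).** Put $k=m-1$. All constants in this step are absolute.

For the lower bound, take $F(t)=(t+1)^m-\mu$ with $\mu=\mathrm E(G+1)^m$. The binomial expansion gives $\mu\ge\max\{2,(c\sqrt m)^k\}$. Coverage fails whenever
$$|G+1|<\min\big[1,\{\mu/(2mz)\}^{1/k}\big],$$
and this event has probability at least $c\min(1,\sqrt m\,z^{-1/k})$.

For the upper bound, let $F\in\mathcal P_m$, and let $M>0$ be a median of $|\nabla F|$. By (F2) and Lemma 3.3,
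$$\mathrm E|F|^{1/k}\le C(\mathrm E|\nabla F|)^{1/k}\le C\sqrt m\,M^{1/k}<C_1\sqrt m\,\mathrm E|\nabla F|^{1/k}.$$
Let $A=\{|F|>z|\nabla F|\}$, an open set, and take any $\alpha<\gamma(A)$. Apply (F5) to $\mathbf 1_A-\alpha$ and $C_1\sqrt m|\nabla F|^{1/k}-|F|^{1/k}$.

Parametrize the resulting line so that its log-concave law $\lambda$ has mean zero and variance one. Its density is then at most $Ce^{-c|t|}$ [1]. Regard $F$ and $\nabla F$ as polynomials on this line, and let $M_0$ and $M_1$ be the maxima of their norms on $[-2,2]$.

For $T\ge2$, the Remez inequality gives $|F|\le(2T)^mM_0$ and $|\nabla F|\le(2T)^kM_1$ on $[-T,T]$. Hence $\int|\nabla F|^{1/k}d\lambda\le CM_1^{1/k}$.

The same inequality shows that $\{|t|\le2:|F|<\eta^mM_0\}$ has length at most $16\eta$. Since $\lambda([-2,2])\ge\frac34$ and $m/k\le2$, a small absolute $\eta$ gives $\int|F|^{1/k}d\lambda\ge cM_0^{1/k}$. By the choice of the line, $(M_0/M_1)^{1/k}\le C\sqrt m$.

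On $A\cap[-T,T]$ we have $|\nabla F|\le(2T)^mM_0/z$. One more application of the Remez inequality gives
$$|A\cap[-T,T]|\le8T\Big\{\frac{(2T)^mM_0}{zM_1}\Big\}^{1/k}\le CT^3\sqrt m\,z^{-1/k}.$$
Summing over integers $T\ge2$ against the density bound yields $\alpha<\lambda(A)\le C\sqrt m\,z^{-1/k}$. Let $\alpha\uparrow\gamma(A)$. ∎
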